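# Auditing Without Knowing the Leak Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—An organization that inspects only part of its audit log risks having the violations it misses detected externally. In the audit game of Blocki, Christin, Datta and Sinha, this happens to each missed violation with a fixed probability $p$, which their loss estimator takes as input. But $p$ is a fraction of the violations that the auditor never saw. We determine the cost of not knowing it, when the auditor also knows nothing about the quality of the ranking that guides her inspections. Our first contribution is a polynomial-time mechanism for reputation losses that are monotone in the number of external detections. Its regret over $T$ rounds is $\tilde O(\sqrt T)$, with logarithmic dependence on the number $N$ of audit actions. Our second contribution settles the case of arbitrary reputation losses: up to logarithmic factors, the worst-case regret is $\min\{\sqrt{NT},\,T^{2/3}\}$. Thus auditing can be as hard as a bandit problem until $N$ reaches $T^{1/3}$, after which further actions are almost free.**

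## I. Introduction

Blocki et al. [1] model privacy audits as a repeated game. In each round a defender, such as a hospital, decides how many record accesses to inspect. Inspections cost money, and detected violations cost reputation. Each violation that she misses is detected externally with probability $p$. We call such a detection a *leak*, and $p$ the *leak rate*.

Their mechanism RMA has regret $O(\sqrt{T\ln N})$, provided it receives bounded, unbiased estimates of the losses of all $N$ actions. The estimator they exhibit needs two inputs: the leak rate, and the accuracy of the algorithm that ranks accesses for inspection. The second is under the influence of the adversary. The first is hard to measure at all. A defender who catches a violation never learns whether it would have leaked, and a defender who sees a leak does not know how many other violations stayed hidden.

We ask what regret is achievable when **neither quantity is known**. To our knowledge, the best guarantee previously available for this case is the general sleeping-bandit bound $O(\sqrt{NT\ln N})$ [2]. It is vacuous once there are more ways to allocate the budget than there are audit cycles.

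### A. Overview of Results

Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $N$, $T$ and the number of tasks per round.

*Monotone reputation:* Suppose an additional leak never reduces the loss. We give a mechanism with regret $\tilde O(\sqrt T)$ with high probability (Theorem 1). It handles several violation types, changing budgets, nonlinear losses and an adaptive adversary, and it does not need to identify $p$.

*Arbitrary reputation:* The model of [1] does not require monotonicity, and without it the rate $\sqrt T$ fails. We prove a lower bound of order $\min\{\sqrt{NT},T^{2/3}\}$ (Theorem 3). Our main technical result is the matching upper bound $\tilde O(T^{2/3})$ (Theorem 2). It assumes no smoothness, so neighboring actions may have unrelated losses.

| Worst-case regret | $p$ known | $p$ unknown |
|---|---|---|
| Monotone reputation | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
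| Arbitrary reputation | $\tilde O(\sqrt T)$ | $\tilde\Theta(\min\{\sqrt{NT},T^{2/3}\})$ |

The bounds for known $p$ follow from standard techniques. Those for unknown $p$ are new.

Sections II–IV give the model, the results and their limitations. Section V constructs the estimator, Section VI outlines the proofs, and Section VII covers related work. Complete proofs are in the appendices.

## II. Model

We use the game of [1], with its ranking of tasks made explicit.

*Action space:* There are $K$ types of tasks. In round $t$ the adversary performs $a_k^t\le U$ tasks of type $k$, listed in ranked order. A hidden string $z_k^t\in\{0,1\}^{a_k^t}$ marks the violations. The adversary may choose these strings as a function of all past play, so we assume nothing about the quality of the ranking.

The defender has $N$ actions. Action $s=(s_1,\dots,s_K)$ inspects the first $s_k$ tasks of each type $k$, at cost $C\cdot s\ge0$. She sees $a^t$ and her budget $B^t$, and draws an action $S^t$ from
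$$\mathsf{AWAKE}^t=\{s: s\le a^t,\ C\cdot s\le B^t\},$$
which we assume is nonempty.

*Violation detection:* Let $X_k(j)$ be the number of violations among the first $j$ tasks of type $k$. The defender sees the result of each of her inspections. For each type she also sees the number of leaks,
$$Y_k\sim \mathrm{Bin}\big(X_k(a_k)-X_k(S_k),\,p\big),$$
drawn independently. The rate $p\in(0,1]$ is fixed and unknown.

*Loss function:* The defender loses
$$\mathbf L=C\cdot S+\sum_k r_k\big(X_k(S_k),Y_k\big).$$
The known function $r_k$ is the total present and future reputation loss for type $k$. It takes values in $[0,c_k]$, where $c_k>0$. Losses are scaled so that $C\cdot s+\sum_kc_k\le1$ for all $s$.

We call the reputation *monotone* if every $r_k(x,y)$ is nondecreasing in $y$. Blocki et al. require only that external detection be worse than internal detection:
$$r_k(x,y+1)>r_k(x+1,y).\tag{1}$$
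Our upper bounds do not use (1), and our lower bound satisfies it.

*Regret:* Let $\ell^t(s)$ be the expected loss of action $s$ given $z^t$. Let $\bar\ell^t$ be its average under the defender's distribution in round $t$. Following [1], we compare with each action over the rounds in which it is available:
$$\mathbf{Regret}(s)=\sum_{t\le T:\ s\in\mathsf{AWAKE}^t}\big(\bar\ell^t-\ell^t(s)\big).$$

## III. Audit Mechanism and Property

### A. Audit Mechanism

Our mechanism, Self-Checking Audit (SCA), keeps a weight for each pair of an action $s$ and a guess $q$ of the leak rate. Given a failure probability $\epsilon\in(0,1)$, set
$$M=UT,\quad \lambda=\ln(eT),\quad \Lambda=\ln\frac{2NM}{\epsilon},\quad \eta=\sqrt{\frac{\Lambda}{45T\lambda}},\quad\gamma=8\eta .$$

**Algorithm 1** SCA

- **Initialize:** Set $w(s,q)=1$ for every action $s$ and every $q\in\{1/M,2/M,\dots,1\}$.
- **Select move:** Let $\pi(s,q)$ be the distribution proportional to $w(s,q)$ on pairs with $s$ awake. Draw a pair from $\pi$ and play its action $S$.
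- **Estimate:** Compute the scores $Z(s,q)$ and the bounds $V(s,q)$ of Section V.
- **Update weights:** For each pair with $s$ awake, multiply $w(s,q)$ by
$$\Big(1-\eta Z(s,q)+\tfrac12\eta^2Z(s,q)^2\Big)\,e^{\eta^2V(s,q)/2}.$$

A round takes $O(KM(N+U^2))$ arithmetic operations.

### B. Property

**Theorem 1.** *If the reputation is monotone, then for every $p$ and every adversary, SCA satisfies*
$$\Pr\Big[\exists s,\ \mathbf{Regret}(s)>1+27\sqrt{T\ln(eT)\ln(2NUT/\epsilon)}\Big]\le\epsilon .$$

**Theorem 2.** *For arbitrary reputation functions there is a mechanism such that, for every $p$, every adversary and every $s$,*
$$E[\mathbf{Regret}(s)]\le O\big(T^{2/3}\ln^{11}(2UT)\,\ln^{1/3}(2NKUT)\big).$$

**Theorem 3.** *Let $N\ge2$, $T\ge8$ and $m=\min\{N,\lfloor T^{1/3}\rfloor\}$. There is a game satisfying (1), with one type, $N$ actions that are always awake, and $U\le N+O(T^{14})$, that has the following property. For every mechanism there are a rate $p\in[1/3,2/3]$, an i.i.d. adversary and an action $s$ with*
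$$E[\mathbf{Regret}(s)]\ge \sqrt{mT}/96-O(1).$$

All implicit constants are absolute. Theorems 2 and 3, together with the $O(\sqrt{NT\ln N})$ per-action regret bound of [2], give the rate $\tilde\Theta(\min\{\sqrt{NT},T^{2/3}\})$.

## IV. Discussion

Monotonicity is a mild condition. It follows from (1) whenever an additional internally detected violation does not improve reputation. It covers the linear example of [1], as well as discontinuous losses such as a fine triggered by the 500th leak.

If $p$ is known, one can run SCA with the single guess $q=p$. The proof of Theorem 1 then makes no use of monotonicity, which gives the remaining entries of the table. So the rate $T^{2/3}$ requires both an unknown leak rate and a non-monotone reputation.

Theorems 2 and 3 locate the limits of the model and are not practical prescriptions. The mechanism of Theorem 2 comes from the minimax theorem, and we have not optimized its logarithms. The lower bound uses an oscillating reputation function. It applies to defenders who choose how many tasks to inspect, as in [1], and it does not cover defenders who depart from the ranking.

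## V. Estimating Losses

The accuracy property required in [1] is unattainable when $p$ is unknown. Consider two tasks and $p\in\{1/4,1/2\}$. The first task is always a violation, and the second is a violation with probability $1/(4p)$. Inspecting one task gives the same distribution of observations under both rates. Inspecting none would produce $p+1/4$ leaks on average. Hence no function of those observations estimates this number without bias under both rates.

We therefore estimate losses separately under each guess $q$. On its own this would favor small guesses, so we add a term that checks each guess against the loss actually incurred.

*Loss estimator:* Fix a round and a type $k$, and drop the subscript $k$. Write $\pi(j,q)$, $\pi(j)$ and $\pi_0(q)$ for the laws of $(s_k,q)$, $s_k$ and $q$ under $\pi$. Only values $j$ with $\pi(j)>0$ are considered. Define
$$G(j)=\sum_{j'\ge j}\pi(j'),\qquad F(q)=\sum_{q'\le q}\pi_0(q'),$$
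$$\varphi(j,q)=\sum_{q'\ge q}\frac{\pi(j,q')}{\pi(j)\,(F(q')+\gamma)},\qquad \Phi(q)=\sum_j\pi(j)\varphi(j,q)^2 .$$

Had the defender stopped after $j\le S$ inspections, she would have missed $X(S)-X(j)$ more violations. She simulates their leaks at rate $q$:
$$\hat r(j,q)=\frac{E_{\xi}\; r\big(X(j),\,Y+\xi\big)}{G(j)+\gamma},\qquad \xi\sim\mathrm{Bin}\big(X(S)-X(j),q\big).$$
For $j>S$ set $\hat r(j,q)=0$. The check on guess $q$ is
$$\Delta(q)=\varphi(S,q)\,G(S)\,\hat r(S,q)-\sum_j\pi(j)\varphi(j,q)\,\hat r(j,q).$$
Restoring subscripts, define
$$Z(s,q)=C\cdot s-\mathbf L+\sum_k\big(\hat r_k(s_k,q)+\Delta_k(q)\big),$$
$$V(s,q)=3+\sum_kc_k\Big(\frac{3}{G_k(s_k)+\gamma}+15\,\Phi_k(q)\Big).$$

*Estimator properties:* Three properties take the place of accuracy. Expectations are conditional on the past and on the adversary's current move.

**Lemma 1.** *Suppose the reputation is monotone and $\gamma\le1$. Let $q^*=\lceil pM\rceil/M$. Then:*

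1. *$E\,Z(s,q^*)\le \ell(s)-\bar\ell+1/T$ for every awake $s$.*
2. *$\sum_{s,q}\pi(s,q)\,E\,Z(s,q)\ge-2\gamma\lambda$.*
3. *$E\,Z(s,q)^2\le V(s,q)\le21/\gamma^2$, and $\sum_{s,q}\pi(s,q)V(s,q)\le21\lambda$.*

In words, the right guess is never overcharged, and the guesses collectively gain almost nothing by being wrong.

## VI. Proof Outline

Theorem 1 follows from Lemma 1 by a potential argument (Appendix A).

For Theorem 2, we pass to a Bayesian game and show that a round with large regret must be informative. Consider one type with $n$ tasks. Let $\theta$ be a random *hypothesis* from a finite set. It specifies a rate $p_\theta$, a number of inspections $s_\theta$, and a law $\nu_\theta$ for $z\in\{0,1\}^n$.

Let $P_{\theta,u}$ be the law under $\theta$ of the observation $(z_{\le u},Y)$ from $u$ inspections, and let $\bar P_u=E_\theta P_{\theta,u}$. Writing $\|\cdot\|$ for the $\ell_1$ norm, define
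$$e(\theta,u)=\|P_{\theta,u}-\bar P_u\|,\qquad I(u)=E_\theta\,\mathrm{KL}(P_{\theta,u}\,\|\,\bar P_u),\qquad I=E_\theta\, I(s_\theta).$$

**Lemma 2.** *Let $d\ge\max\{2,\ln(n+1)\}$ be an integer and $\zeta=d^2n2^{-d}$. Then*
$$E_\theta\, e(\theta,s_\theta)\le O(d^{11})\,I^{1/3}+\zeta .$$

The left side tests each hypothesis at its own action, whereas $I$ tests it at the action of an independent hypothesis. The lemma thus limits how well a hypothesis can hide from every action but its own. Its proof (Appendix B) has three steps.

1. When $I$ is small, the observations look as if successive stretches of the ranking leaked at independently drawn rates.
2. Among any polylogarithmically many rates, there are two different subsets whose combined leaks have almost the same law.
3. The independent stretches smooth the leak count. Up to second-order errors, this turns the relation between convolutions in step 2 into a linear relation between the laws $P_{\theta,u}$. One hypothesis then cannot deviate unless others do.

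For Theorem 3, the adversary plants a bias in the leak count modulo a prime. The bias is visible only at one inspection level, which is determined by $p$ (Appendix C).

## VII. Related Work

### A. Auditing in Computer Security

The game and the regret criterion are from [1]. Later work on audit games considers adversaries with specified utilities [3], including online learning when the prior over agents is unknown [4]. Grant et al. [5] allocate surveillance effort using imperfectly detected events, but their events follow a Poisson model. Here the violations are adversarial, and the detection rate that links the actions is unknown.

### B. Regret Minimization

*1) Side observations:* With $p$ known, a longer audit can simulate a shorter one. This is one-sided feedback, for which $\tilde O(\sqrt T)$ regret is known [6], [7], as are combinatorial extensions [8], [9]. These results need the losses of the shorter audits, which are unavailable when $p$ is unknown. A ceiling of $T^{2/3}$ also appears in posted-price auctions [10]. There it comes from discretizing a one-sided Lipschitz objective, and our losses have no such regularity.

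*2) Unknown models:* Liu, Wei and Zimmert [11] study environments with a fixed unknown component and an adversarial component. They bound regret through the information gained about the pair of model and comparator. We use the same pair, with the Thompson sampling analysis of [12] and minimax duality as in [13]. That reduction leaves a problem-specific inequality to be proved, which for audits is Lemma 2.

*3) Borrowed tools:* SCA uses the treatment of sleeping experts in [14], implicit exploration [8], a variance bonus in the style of Exp3.P [15], Catoni's quadratic factor [16], and Copson's inequality [17]. Deducing approximate invariance from entropy increments goes back to Kaimanovich and Vershik [18]. Claim 2 adapts moment matching for sums of indicators [19], [20]. The last step of the lower bound is the usual change of measure [15].

## VIII. Conclusion and Future Work

An auditor with a monotone reputation loss needs neither the leak rate nor a model of her ranking to obtain $\tilde O(\sqrt T)$ regret. For general reputation losses, not knowing the leak rate raises the worst-case regret to $\tilde\Theta(\min\{\sqrt{NT},T^{2/3}\})$. It remains open to attain the latter rate in polynomial time, and to handle leak rates that drift.

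## Appendix

### A. Monotone Reputation

*Proof of Lemma 1:* Since $\Lambda\ge\ln2$ and $\lambda\le T$, we have $1+1/\gamma\le eT$. Comparison with $\int_0^1du/(u+\gamma)$ then gives
$$\sum_j\frac{\pi(j)}{G(j)+\gamma}\le\lambda,\qquad\sum_q\frac{\pi_0(q)}{F(q)+\gamma}\le\lambda.\tag{2}$$

Fix a type. Let $\rho(j)\le c$ be the expected reputation loss of $j$ inspections, and let $h(j,q)=E\,\hat r(j,q)$ for $q\in[0,1]$. Independent binomials with the same rate add, so
$$h(j,p)=\rho(j)\,\frac{G(j)}{G(j)+\gamma}.$$
Coupling the simulated leaks shows that $h(j,\cdot)$ is nondecreasing and $cU$-Lipschitz. The value $\hat r(S,q)$ involves no simulation, so
$$E\Delta(q)=\sum_j\pi(j)\varphi(j,q)\big(h(j,p)-h(j,q)\big).\tag{3}$$

*Part 1.* Since $p\le q^*\le p+1/M$, we have $E\Delta(q^*)\le0$ and $h(j,q^*)\le\rho(j)+c/T$. Sum over types and use $E\mathbf L=\bar\ell$.

*Part 2.* Substitute the definition of $\varphi$ into (3), then use that $h$ is nonnegative and nondecreasing:
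$$\begin{aligned}\sum_q\pi_0(q)E\Delta(q)&=\sum_{j,q'}\frac{\pi(j,q')}{F(q')+\gamma}\sum_{q\le q'}\pi_0(q)\big(h(j,p)-h(j,q)\big)\\&\ge\sum_{j,q'}\pi(j,q')\Big(\frac{F(q')}{F(q')+\gamma}\,h(j,p)-h(j,q')\Big).\end{aligned}$$
By (2), it follows that
$$\begin{aligned}\sum_{j,q}\pi(j,q)\big(h(j,q)+E\Delta(q)\big)&\ge\sum_{j,q}\pi(j,q)\rho(j)\Big(1-\frac{\gamma}{F(q)+\gamma}-\frac{\gamma}{G(j)+\gamma}\Big)\\&\ge\sum_j\pi(j)\rho(j)-2c\gamma\lambda .\end{aligned}$$
Sum over types.

*Part 3.* Clearly $E\,\hat r(j,q)^2\le c^2/(G(j)+\gamma)$. Fix $q$, and put $v_j=\pi(j)\varphi(j,q)/G(j)$ and $A(u)=\sum_{j\le u}v_j$. Since $A(u)^2\le2\sum_{j\le u}v_jA(j)$,
$$E\,A(S)^2\le2\sum_j\pi(j)\varphi(j,q)A(j)\le2\sqrt{\Phi(q)\,E\,A(S)^2}.$$
So $E\,A(S)^2\le4\Phi(q)$. Now $\Delta(q)$ is a difference of two nonnegative terms, bounded by $c\,\varphi(S,q)$ and $cA(S)$. Hence $E\Delta(q)^2\le5c^2\Phi(q)$. Cauchy–Schwarz and $\sum_kc_k\le1$ give
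$$Z^2\le3+3\sum_k\hat r_k^2/c_k+3\sum_k\Delta_k^2/c_k,$$
so $EZ^2\le V$. The bound $V\le21/\gamma^2$ follows from $\varphi\le1/\gamma$. Finally, Jensen's inequality gives
$$\sum_q\pi_0(q)\Phi(q)\le\sum_{q'}\frac{\pi_0(q')F(q')}{(F(q')+\gamma)^2}\le\lambda .$$
With (2), this yields $\sum\pi V\le3+18\lambda\le21\lambda$. ■

*Proof of Theorem 1:* If $\gamma>1$, the stated bound exceeds $T$ and holds trivially. Assume $\gamma\le1$. All update factors are positive.

We first bound the total weight $W$. For an awake pair put $v=\eta^2V\le21/64$ and $u=-\eta EZ+v$. The expected update factor is at most $e^u$. Since $|u|\le\sqrt v+v<1$ and $u^2\le2.5v$,
$$e^u\le1+u+u^2\le1-\eta EZ+3.5v.$$
By parts 2 and 3 of Lemma 1, the $\pi$-average of this is at most $1+90\eta^2\lambda$. Sleeping weights do not change, so the final total satisfies $EW\le NMe^{90\eta^2\lambda T}$.

Next we bound $w(s,q^*)$ from below. For all real $x$, we have $(1-x+x^2/2)(1+x+x^2/2)\ge1$. So when $s$ is awake, the reciprocal of the update factor of $(s,q^*)$ has expectation at most
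$$\big(1+\eta EZ+\tfrac12\eta^2V\big)e^{-\eta^2V/2}\le e^{\eta EZ}\le e^{\eta(\ell(s)-\bar\ell+1/T)}.$$
Iterating over rounds, the final weight satisfies $E\big[e^{\eta(\mathbf{Regret}(s)-1)}/w(s,q^*)\big]\le1$.

Apply Markov's inequality to these $N+1$ expectations. With probability at least $1-\epsilon$, every $s$ satisfies
$$e^{\eta(\mathbf{Regret}(s)-1)}\le\frac{2N}{\epsilon}W\le\frac{4N^2M}{\epsilon^2}e^{90\eta^2\lambda T}.$$
On this event, $\mathbf{Regret}(s)\le1+2\Lambda/\eta+90\eta\lambda T=1+4\sqrt{45T\lambda\Lambda}$, and $4\sqrt{45}<27$. ■

### B. Arbitrary Reputation

We use the notation of Section VI, and put $\bar\nu=E_\theta\nu_\theta$. Let $\tau_a$ shift a measure on $\mathbb Z$ by $a$, and let $\mathrm{Ent}$ denote entropy.

**Fact 1.** *For finitely supported distributions $g,b$ on $\mathbb Z$,*
$$E_{\xi\sim b}\|\tau_\xi g-g*b\|^2\le2\big(\mathrm{Ent}(g*b)-\mathrm{Ent}(g)\big).$$

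This is Pinsker's inequality, because the entropy difference equals $E_\xi\,\mathrm{KL}(\tau_\xi g\,\|\,g*b)$.

Fix a *chain* $n\ge u_1\ge\dots\ge u_m\ge0$, and put $J=\sum_lI(u_l)$. For $l\ge2$ define the following functions of $z$:
$$B_l=X(u_{l-1})-X(u_l),\qquad b_{\theta,l}=\mathrm{Bin}(B_l,p_\theta),\qquad b_l=E_\theta b_{\theta,l}.$$
A convolution of $b_l$'s with distinct indices is supported in $\{0,\dots,n\}$, so its entropy is at most $d$.

Let $\mathcal K_{\theta,l}$ be the Markov kernel sending $(z_{\le u_{l-1}},y)$ to $(z_{\le u_l},y+\xi)$, where $\xi\sim b_{\theta,l}$. Then
$$P_{\theta,u_l}=\mathcal K_{\theta,l}P_{\theta,u_{l-1}}.$$
Put $\mathcal K_l=E_\theta\mathcal K_{\theta,l}$, $H_1=\bar P_{u_1}$ and $H_l=\mathcal K_lH_{l-1}$. Under $H_l$, each stretch of the chain leaks at a freshly drawn rate.

**Claim 1.** *For every $k\le m$, $\ \|\bar P_{u_k}-H_k\|\le5\sqrt{dJ}$.*

*Proof:* We have $\bar P_{u_l}-\mathcal K_l\bar P_{u_{l-1}}=E_\theta(\mathcal K_{\theta,l}-\mathcal K_l)(P_{\theta,u_{l-1}}-\bar P_{u_{l-1}})$. Telescoping gives
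$$\bar P_{u_k}-H_k=\sum_{l=2}^kE_\theta\big[\mathcal K_k\cdots\mathcal K_{l+1}(\mathcal K_{\theta,l}-\mathcal K_l)\big](P_{\theta,u_{l-1}}-\bar P_{u_{l-1}}).$$
Let $g_l=b_{l+1}*\dots*b_k$. The bracketed operator maps a point mass to a signed measure of norm
$$\alpha_{\theta,l}(z)=\|g_l*(b_{\theta,l}-b_l)\|\le2.$$
By convexity and Fact 1, for every $z$,
$$\sum_lE_\theta\,\alpha_{\theta,l}(z)^2\le2\sum_l\big(\mathrm{Ent}(g_{l-1})-\mathrm{Ent}(g_l)\big)\le2d.$$

For distributions $P,Q$, we have $|P-Q|\le2\sqrt Q\,|\sqrt P-\sqrt Q|+(\sqrt P-\sqrt Q)^2$ pointwise, and $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$. So for any function $0\le\alpha\le2$,
$$\sum\alpha\,|P-Q|\le2\sqrt{\mathrm{KL}(P\|Q)\,E_Q\alpha^2}+2\,\mathrm{KL}(P\|Q).$$
Apply this to each term, noting that the $z$-marginal of every $\bar P_u$ is a marginal of $\bar\nu$. Cauchy–Schwarz over $(l,\theta)$ bounds the total by $2\sqrt{2dJ}+2J$. This proves the claim when $J\le1$. Otherwise the claim is trivial. ■

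Call two distinct index sets $A,A'$ of size $d^2$ *matched* if the laws of the independent sums $\sum_{j\in A}\mathrm{Bernoulli}(p_j)$ and $\sum_{j\in A'}\mathrm{Bernoulli}(p_j)$ are within $2^{-d}$ in norm. Put $D=16d^4$.

**Claim 2.** *Any $p_1,\dots,p_D\in[0,1]$ admit matched sets.*

*Proof:* Some interval $[c,c+1/(8d^2)]\subseteq[0,1]$ contains $p_j$ for $2d^2$ indices $j$. For a set $A$ of $d^2$ of these indices, the generating polynomial of the sum is
$$\prod_{j\in A}(1-p_j+p_jx)=\sum_k\sigma_k(A)\,(x-1)^k(1-c+cx)^{d^2-k}.$$
Here $\sigma_k(A)\in[0,8^{-k}]$ is the $k$th elementary symmetric polynomial of the numbers $p_j-c$. The polynomial that it multiplies has coefficient norm at most $2^k$.

The vector $(2^k\sigma_k(A))_{k=1}^d$ lies in a box made of $2^{d(d-1)}$ cubes of side $4^{-d}$. There are $\binom{2d^2}{d^2}\ge2^{d^2}$ sets, so two share a cube. Their laws differ by at most $d4^{-d}+\sum_{k>d}4^{-k}\le2^{-d}$. ■

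**Claim 3.** *For each chain there are numbers $\omega(\theta,l)\ge0$, with $\sum_{l\ge2}E_\theta\,\omega(\theta,l)\le64d$, that have the following property. Let $A,A'$ be matched for the rates of hypotheses $\theta_j$, and let $i\in A\setminus A'$. Then for every $l\ge2$,*
$$\Big\|\sum_{j\in A}\mathcal K_{\theta_j,l}H_{l-1}-\sum_{j\in A'}\mathcal K_{\theta_j,l}H_{l-1}\Big\|\le\zeta+12d^2\sum_{j\in(A\cup A')\setminus\{i\}}\omega(\theta_j,l).$$

It is essential that $\theta_i$ does not appear on the right.

*Proof:* Color each of $2,\dots,m$ red or blue by independent fair coins. Given $z$ and $l$, let $g'$ and $g''$ be the convolutions of the red and the blue $b_k$ with $2\le k<l$. Put $g=g'*g''$, which does not depend on the coloring. For $a\in\mathbb Z$ define
$$[a]=\|\tau_ag'-g'\|+\|\tau_ag''-g''\|.$$
This function is even and subadditive. Set $\omega(\theta,l)=E\big([\xi-\xi_0]^2\big)$, where the expectation is over $z\sim\bar\nu$, the coloring, and independent $\xi\sim b_{\theta,l}$ and $\xi_0\sim b_l$.

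*The sum of the $\omega$'s.* Let $\delta'_l=\mathrm{Ent}(g'*b_l)-\mathrm{Ent}(g')$, and define $\delta_l''$ likewise. After averaging over $\theta$, both $\xi$ and $\xi_0$ have law $b_l$. Fact 1 and the triangle inequality give
$$E_\theta\,\omega(\theta,l)\le16\,E(\delta'_l+\delta''_l).$$
The sum of $\delta'_l$ over red $l$ telescopes to at most $d$. Since $\delta'_l$ is independent of the color of $l$, we get $\sum_lE\delta'_l\le2d$. The same holds for blue, which gives the bound $64d$.

*Linearization.* Applying one difference to each factor of $g$ shows that $\|(\tau_a-1)(\tau_b-1)g\|\le[a][b]$. Also,
$$\tau_{a+b}-1=(\tau_a-1)+(\tau_b-1)+(\tau_a-1)(\tau_b-1).$$
By induction on the number of terms,
$$\Big\|(\tau_{\sum_ja_j}-1)g-\sum_j(\tau_{a_j}-1)g\Big\|\le\frac12\Big(\sum_j[a_j]\Big)^2.\tag{4}$$

*Coupling.* Condition on the initial draw from $H_1$. By convexity, the norm in the claim is at most
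$$E_{z\sim\bar\nu}\Big\|\sum_{j\in A}g*b_{\theta_j,l}-\sum_{j\in A'}g*b_{\theta_j,l}\Big\|.\tag{5}$$
Fix $z$. Let $(\xi_j)_{j\in A}$ and $(\xi'_j)_{j\in A'}$ each have independent coordinates with laws $b_{\theta_j,l}$. The laws of their sums are the $B_l$-fold convolution powers of the matched laws. We can therefore couple the two vectors so that their sums agree, except with probability at most $n2^{-d}/2$.

By convexity again, (5) is at most $E\|\sum_A\tau_{\xi_j}g-\sum_{A'}\tau_{\xi'_j}g\|$. This norm never exceeds $2d^2$, so disagreement contributes at most $\zeta$.

Draw $\xi_0\sim b_l$ independently, and put
$$a_j=\xi_j-\xi_0,\qquad a'_j=\xi'_j-\xi_0,\qquad \sigma=\sum_{A\setminus\{i\}}[a_j]+\sum_{A'}[a'_j].$$
When the sums agree, $\sum_Aa_j=\sum_{A'}a_j'$, and hence $[a_i]\le\sigma$. Shift by $-\xi_0$ and apply (4) to both families. The norm is then at most $\frac12(2\sigma)^2+\frac12\sigma^2\le3\sigma^2$.

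Finally, $\sigma$ has fewer than $2d^2$ terms, and each index appears at most twice. So $E\sigma^2\le4d^2\sum_{j\in(A\cup A')\setminus\{i\}}\omega(\theta_j,l)$. ■

**Claim 4.** *If $\theta_1,\dots,\theta_D$ are independent copies of $\theta$, then*
$$E\min_ie(\theta_i,s_{\theta_i})\le O(d^{11})I^{1/3}+\zeta.$$

*Proof:* Write $s_i=s_{\theta_i}$. Draw $m-1$ further independent copies $v_1,\dots,v_{m-1}$ of $s_\theta$. For each $i$, sort $s_i,v_1,\dots,v_{m-1}$ into a chain, breaking ties at random. Let $l_i$ be the position of $s_i$. Let $J_i$ and $\omega_i$ be the quantities attached to this chain, with $\omega_i(\cdot,1)=0$. Put $\mu_j=\max_re(\theta_j,v_r)$.

By exchangeability, $l_i$ is uniform and independent of its chain. For $j\ne i$, the hypothesis $\theta_j$ is independent of both. With Pinsker's inequality, this gives, for $j\ne i$,
$$E\omega_i(\theta_j,l_i)\le\frac{64d}m,\quad E\,e(\theta_j,s_i)\le\sqrt{2I},\quad E\mu_j\le\sqrt{2mI},\quad EJ_i=mI.\tag{6}$$

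Except with probability at most $D/m$, every $l_i\ge2$. On that event, take matched sets $A,A'$ from Claim 2 and an index $i\in A\setminus A'$, and work in the chain of $i$. The entry preceding $s_i$ is one of the $v_r$. Since kernels contract the norm, Claim 1 gives for every $j$, including $j=i$,
$$\|P_{\theta_j,s_i}-\mathcal K_{\theta_j,l_i}H_{l_i-1}\|\le\mu_j+5\sqrt{dJ_i}.$$
Combine this with Claim 3. Because $|A|=|A'|$, we may subtract $\bar P_{s_i}$ from every term and isolate the term $j=i$:
$$e(\theta_i,s_i)\le\zeta+10d^2\sqrt{dJ_i}+2\sum_j\mu_j+\sum_{j\ne i}\big(12d^2\omega_i(\theta_j,l_i)+2e(\theta_j,s_i)\big).$$

The index $i$ depends on the sample, so we bound each term involving $i$ by its sum over all $i\le D$. Then (6) and $e\le2$ give
$$E\min_ie(\theta_i,s_i)\le\zeta+O(d^{11})\big(1/m+\sqrt{mI}\big).$$
Take $m=\lceil I^{-1/3}\rceil$ if $0<I<1$, and let $m\to\infty$ if $I=0$. For $I\ge1$ the claim is trivial. ■

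**Reminder of Lemma 2.** $E_\theta\,e(\theta,s_\theta)\le O(d^{11})I^{1/3}+\zeta$.

*Proof:* Fix $x>0$ such that the event $e(\theta,s_\theta)>\zeta+x$ has probability $\beta>0$. Then $x\le2$. Condition the law of $\theta$ on this event, and mark the resulting quantities with primes. For independent $\theta_1,\theta_2$ from the conditioned law,
$$I'+E'\,\mathrm{KL}(\bar P'_{s_{\theta_2}}\|\bar P_{s_{\theta_2}})=E'\,\mathrm{KL}(P_{\theta_1,s_{\theta_2}}\|\bar P_{s_{\theta_2}})\le I/\beta^2 .$$
Apply Claim 4 to the conditioned law, and use $e(\theta,u)\le e'(\theta,u)+\|\bar P'_u-\bar P_u\|$. With Pinsker's inequality, this gives
$$\zeta+x\le\zeta+O(d^{11})(I/\beta^2)^{1/3}+D\sqrt{2I/\beta^2}.$$
Since $x\le2$, it follows that $x\le\Gamma(I/\beta^2)^{1/3}$ for some $\Gamma=O(d^{11})$. Thus $\beta\le\min\{1,(\Gamma I^{1/3}/x)^{3/2}\}$. Integrating over $x>0$ gives $E_\theta\, e(\theta,s_\theta)\le\zeta+3\Gamma I^{1/3}$. ■

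*Proof of Theorem 2:* Round $p$ up to a multiple of $1/(KUT^2)$. All leaks under the two rates can be coupled to agree except with probability $1/T$, and each $\ell^t(s)$ changes by at most $1/T^2$. The expected regret therefore changes by $O(1)$, and it suffices to treat rates on this grid.

Let the defender use the budget only through $\mathsf{AWAKE}^t$. A pure strategy of the opponent consists of a pair $\theta=(s^*,p)$ and a deterministic rule for playing. The payoff is $E[\mathbf{Regret}(s^*)]$. Both players have finitely many pure strategies, so by the minimax theorem it suffices to bound the payoff against each known prior.

In round $t$, condition on everything the defender has seen, including $a^t$ and $\mathsf{AWAKE}^t$. Let $\beta$ be the probability that $s^*$ is awake. If $\beta=0$, any awake action adds no regret. Otherwise she draws an independent sample from the posterior of $\theta$ conditioned on $s^*$ being awake, and plays its action.

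For each type $k$, this conditioned posterior is an instance of Lemma 2, with $s_\theta=s_k^*$ and $\nu_\theta$ the conditional law of $z_k^t$. Take $d=\lceil2\log_2(2UT)\rceil$, so that $\zeta=O(1/T)$. The played action and $s^*$ have the same conditional law, so inspection costs cancel. The expected regret of the round is
$$\beta\sum_kE_\theta\big\langle\bar P^{(k)}_{s_\theta}-P^{(k)}_{\theta,s_\theta},\,r_k\big\rangle\le O(d^{11})\sum_kc_k(\beta I_k)^{1/3}+O(1/T).$$

Let $\mathcal I_t$ be the mutual information between $\theta$ and the round's observation, given the history and the played action. Whether $s^*$ is awake is determined by $\theta$ and the history. Hence the chain rule and data processing give $\beta I_k\le\mathcal I_t$. Moreover,
$$\sum_tE\,\mathcal I_t\le\mathrm{Ent}(\theta)\le\ln(NKUT^2).$$
By concavity, $\sum_tE\,\mathcal I_t^{1/3}\le T^{2/3}\ln^{1/3}(NKUT^2)$. The theorem follows. ■

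### C. Lower Bound

*Proof of Theorem 3:* Choose a prime $Q\in[4m,8m]$ and distinct integers $k_1,\dots,k_m\in[Q/3,2Q/3]$. Put
$$k_{m+1}=1,\quad h=T^{10},\quad \mathcal G=\{0,\dots,\tfrac{Q-1}2\},\quad \alpha=\tfrac14\sqrt{m/T}.$$
Since $m^3\le T$, we have $2m\alpha\le1$.

*The game.* The ranking consists of $N-m$ benign tasks, then $m+1$ blocks of $hQ^2$ tasks each, and then a tail. For $l\le m$, *level* $l$ inspects everything before block $l$. The other $N-m$ actions stop within the benign tasks, and we count them as level 1. The budget suffices for level $m$. Set $C=1/(4UT)$ and
$$r(x,y)=\tfrac12\,\mathbf 1\big[\lfloor(x+y)/h\rfloor\bmod Q\notin\mathcal G\big]+\frac{y}{4UT}.$$
This satisfies (1). The two terms with coefficient $1/(4UT)$ change the regret by $O(1)$, and we ignore them.

*The adversaries.* In world $j\le m$ the leak rate is $p=k_j/Q$. In each round the adversary makes the following fresh draws.

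- An index $i$ equals $m+1$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,m\}$.
- The digits $u_1,\dots,u_i$ are independent and uniform on $\{0,\dots,Q-1\}$. All later digits are zero.
- A phase $\phi$ is uniform on $\mathcal G$ with probability $2m\alpha$, and is otherwise uniform on $\{0,\dots,Q-1\}$.
- $R$ is uniform on $\{Q+1,\dots,Q+T^3\}$, and $\iota$ is uniform on $\{0,\dots,\lceil h/p\rceil-1\}$.

The first $hQu_l$ tasks of block $l$ are violations. The tail contains $\lceil h(QR+\phi-k_iu_i)/p\rceil+\iota$ violations, so a tail of length $O(T^{14})$ suffices.

*Removing the noise.* Level $l$ reveals the digits $u_{<l}$. It misses $\lceil h(QR+v)/p\rceil+\iota$ violations, where
$$v=\phi-k_iu_i+k_j\sum_{l'\ge l}u_{l'}.$$
Condition on all draws except $\iota$. The identity $\sum_n\Pr[\mathrm{Bin}(n,p)=y]=1/p$ shows that $\Pr[Y=y]\le1/h$ for all $y$. So the total variation distance from $Y$ to the uniform law on $h(QR+v)+\{0,\dots,h-1\}$ equals the probability that $Y$ falls outside this interval.

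That probability is $O(T^{-2})$. Indeed, for all but an $O(T^{-2})$ fraction of the values of $\iota$, the mean of $Y$ is at least $T^8$ inside the interval. The variance is $O(T^{14})$, so Chebyshev's inequality applies.

Replacing $v$ by $\psi=v\bmod Q$ amounts to shifting $R$ by $O(mQ)=O(T)$. This costs another $O(T^{-2})$ in total variation. Also, the number of internally detected violations is a multiple of $hQ$. Hence, at a total cost of $O(1)$ in expected regret, we may assume that level $l$ reveals $(u_{<l},\psi)$ together with independent noise, and that its loss is $\frac12\mathbf 1[\psi\notin\mathcal G]$.

*What each level sees.* There are three cases.

- If $i<l$, then $\psi\equiv\phi-k_iu_i$. It is uniform, and its joint law with $u_{<l}$ does not depend on $j$.
- If $i>l$, the unseen uniform digit $u_l$ has the nonzero coefficient $k_j$. So $(u_{<l},\psi)$ is uniform.
- If $i=l$, then $\psi\equiv\phi+(k_j-k_l)u_l$. The pair $(u_{<l},\psi)$ is uniform when $j\ne l$, whereas $\psi=\phi$ when $j=l$.

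Thus level $l$ has the same observation law $\mu_l$ in all worlds $j\ne l$, and $\psi$ is uniform under $\mu_l$. In world $l$ its law is
$$\mu'_l=\mu_l+\alpha\,\mathrm{Unif}\otimes(\mathrm{Unif}_{\mathcal G}-\mathrm{Unif}).$$
So in world $j$, level $j$ beats every other level by $\alpha(Q-1)/(4Q)\ge\alpha/6$ per round.

Because of the case $i=m+1$, the law $\mu_l'$ dominates half the uniform law. Therefore
$$\mathrm{KL}(\mu_l\|\mu_l')\le\chi^2(\mu_l\|\mu'_l)\le2\alpha^2\big(Q/|\mathcal G|-1\big)\le2\alpha^2 .$$

*Change of measure.* Let $T_j$ count the plays of level $j$. Let $E_0$ refer to the reference process in which every level $l$ returns a sample of $\mu_l$. The chain rule and Pinsker's inequality give
$$E_jT_j\le E_0T_j+T\alpha\sqrt{E_0T_j}.$$
The average of the right side over $j$ is at most $T/m+T\alpha\sqrt{T/m}\le3T/4$. So in some world $j$, the expected regret to level $j$ is at least
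$$\frac\alpha6\cdot\frac T4-O(1)=\frac{\sqrt{mT}}{96}-O(1).\qquad\blacksquare$$
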